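# SC-FL: Minimax-Optimal Federated Tuning of Mixture-of-Experts in Satellite-Terrestrial Networks via Self-Calibrated Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A single satellite can coordinate the tuning of a mixture-of-experts (MoE) model if each of $C$ ground clusters trains its own experts between contacts. For this scheme, called EMS-FL, Xu, Zhang, Liu and Cui gave a stationarity bound of order $C^3/\sqrt T$ after $T$ orbital cycles, assuming bounded gradients. In their model, each cluster observes its partial gradient multiplied by an unknown relevance ratio. We determine the minimax rate of the model, up to universal constants, for every vector of ratios and without bounded gradients. Below the trivial error level, it is $L\Delta/T+\sqrt{L\Delta V/T}$, where $L$ is the smoothness constant, $\Delta$ is the initial loss gap and $V$ is an explicit effective variance. For equal ratios, EMS-FL itself attains the leading term, which improves the earlier bound by a factor of order at least $C$. For unequal ratios, fixed step-sizes can lose a factor $C^{1/4}$. We therefore propose self-calibrated federated learning (SC-FL), which attains both terms without knowing the ratios once $T$ exceeds a polynomial threshold.

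## I. Introduction

Much of the data needed to tune large models is held by devices that cannot share it. Federated learning (FL) keeps such data in place, and a low-orbit satellite can extend FL to regions that no single base station covers. The satellite, however, sees each region only briefly. EMS-FL [1] handles this by giving disjoint groups of MoE experts to $C$ clusters of $J$ devices. A cluster keeps training its group while disconnected, and the shared gate is updated at each contact. The main theorem of [1] states that

$$
\frac1T\sum_{n=0}^{T-1}\mathbb E\|\nabla F(\theta_{nC})\|^2\le \frac{\Delta}{\gamma C\sqrt T}+\frac{5LC^2\gamma\,[C(G_E^2+\sigma_E^2)+G_U^2+\sigma_U^2]}{\sqrt T}. \tag{1}
$$

Here $G_E,G_U$ bound the expert and gate gradients, and $\sigma_E,\sigma_U$ are noise levels. The stochastic gradients of cluster $c$ estimate $\gamma_c$ times the true partial gradient, and $\gamma=\max_c\gamma_c$.

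This result leaves two questions open. The first is the best rate that the network permits. Optimal nonconvex rates are known for one machine [2]–[4]. Optimal or nearly optimal rates are also known for intermittent communication [5], [6] and for decentralized networks [7], [8]. In those works every worker estimates a full gradient, whereas here each expert block has a single owner. Cyclic block methods are analyzed in [9] with correctly scaled partial gradients, and local training against outdated blocks is analyzed in [10] for strongly monotone games.

The second question is the cost of the ratios $\gamma_c$, which [1] describes as unknown in practice. Treating them as a bias [11] gives bounds that deteriorate with their spread. Sign methods and coordinate-wise AdaGrad are insensitive to rescaling, but under Euclidean smoothness their guarantees depend on the number of coordinates [12], [13]. Step-sizes can be learned online when smoothness is known in the units of the observed gradients [14], or by backtracking when exact losses and gradients are available [15]. Neither condition holds here.

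Our approach starts from the view of the clusters as players in a weighted potential game [16] with unknown weights. If the moves of two blocks interact, both owners can measure the same mixed difference of $F$, each in its own units. The quotient of the two measurements reveals their relative scale. If the moves do not interact, the relative scale is not needed. Occasional measurements thus give enough curvature information to run the step-size learner of Zhuang, Cutkosky and Orabona [14] in each block. We call the resulting method SC-FL. Our contributions are as follows.

- **Sharper Convergence of EMS-FL:** We remove the bounded-gradient assumption. For equal ratios, the leading term becomes $\sqrt{L\Delta(\sigma_E^2/J+\sigma_U^2/C)/T}$, which is optimal.
- **Minimax Rate for Every Ratio Vector:** We give upper and lower bounds that match up to universal constants for all $T$. The lower bound covers all randomized algorithms, including those that know the ratios.
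- **Optimal Training with Unknown Ratios:** Our main result is that SC-FL attains this rate for all ratio vectors simultaneously, beyond a polynomial threshold on $T$. To our knowledge, this is new even for noiseless gradients. We also show that EMS-FL with fixed step-sizes cannot do so.

Section II gives the model and Section III the algorithms. Section IV states the convergence results, Section V treats fixed step-sizes, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

We use the model of [1], stated in terms of gradient queries.

### A. Learning Model

The parameter vector $\theta=(u,e_1,\dots,e_C)$, with $C\ge2$, has $m=C+1$ blocks. Block $0$ is the gate $u$, and block $c$ is the expert group of cluster $c$. We write $\nabla_bF$ for the partial gradient of the global loss $F$ in block $b$.

An *expert query* by a device of cluster $c$ returns a noisy value of $\gamma_c\nabla_cF$ at a chosen point. A *gate query* returns a noisy value of $\nabla_0F$. It represents the average over the connected cluster, whose gate errors may be fully correlated.

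The ratios are unknown, but they lie in a known interval $[\gamma/\kappa,\gamma]$ with $\kappa\ge1$. We multiply all expert replies by $\kappa/\gamma$. A query of block $b$ then estimates

$$
G_b=\lambda_b\nabla_bF,\qquad \lambda_0=1,\qquad \lambda_c=\kappa\gamma_c/\gamma\in[1,\kappa].
$$

### B. Satellite-Ground Communication Model

Training lasts $T$ orbital cycles of $C$ rounds each. In the $c$-th round of a cycle, the satellite is in contact with cluster $c$. Every device may make one expert query per round, and the connected cluster may also make one gate query. The satellite and the connected devices exchange messages at the start and at the end of the round. There is no other communication.

An *algorithm* is any measurable rule, possibly randomized, for choosing the messages, the query points and the satellite's output $\hat\theta$. Message length is unrestricted.

## III. SC-FL for Satellite-Assisted MoE Fine-Tuning

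We first recall EMS-FL and then describe the two components of SC-FL.

### A. EMS-FL Baseline

At a contact with cluster $c$, the satellite replaces $e_c$ by the average of the $J$ local copies, and the cluster downloads the whole model. Each device then takes $C$ stochastic gradient steps on its copy of $e_c$, one per round, with the other experts frozen.

During the contact, the gate takes one step from the downloaded model. The last $C-1$ expert steps use the updated gate. A cluster begins training at its first contact, and $\theta_{nC}$ denotes the satellite's model at the start of cycle $n$.

We use the step-size $s/C$ for the gate and for the rescaled expert replies. In the notation of [1], this means $\eta^{\mathrm U}=s/C$ and $\eta^{\mathrm E}=s\kappa/(\gamma C)$.

### B. SC-FL for MoE

SC-FL takes an integer $N\le T/8$ and sets $\tau=\lfloor T/(8N)\rfloor$. Its basic operation is a *sweep*, in which the satellite assigns a point to each block. Each cluster averages $JC\tau$ expert queries at its point, and $C\tau$ gate queries are averaged at the gate's point. Including the collection of the results, a sweep takes $\tau+1$ cycles.

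Let $L$ and $\Delta$ be as in Assumption 1 below, and put $\varepsilon^2=L\Delta/N$. We describe SC-FL for the rescaled loss $x\mapsto(L/\varepsilon^2)F(\varepsilon x/L)$, again denoted by $F$. In these units, $L=1$ and $\Delta=N$. The parameters are

$$
R=8\kappa^2,\qquad h=\frac1{16m^2\kappa},\qquad \omega=\frac{h^2}{18m^3\kappa R^2},\qquad M=\lceil16m\kappa R^2\rceil,
$$

$$
I=2m^3M,\qquad B=\lceil 32m\kappa^2R^6I/\omega^2\rceil,\qquad N_0=2BI=O(C^{23}\kappa^{38}).
$$

**Self-Calibrated Training:** Block $b$ uses the step-size $a_b/\ell_b$. The multiplier $a_b$ is learned online from a surrogate of the type introduced in [14]. The number $\ell_b$ records the largest curvature certified so far, in the units of block $b$.

**Algorithm 1: Federated Training (SC-FL)**

1. Start at the initial model $x_1$ with $a_b=0$ and $\ell_b=1$. Split the steps $1,\dots,N$ into $M$ consecutive nonempty epochs of length at most $2N/M$.
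2. At step $t$, make two sweeps at $x_t$. Project each block of the two results onto the ball of radius $R$, obtaining $g_b$ and $g_b'$.
3. Set $d_{t,b}=-(a_b/\ell_b)g_b$ and $x_{t+1}=x_t+d_t$.
4. Define $r_{t,b}(a)=\frac a2\langle g_b,g_b'\rangle-a^2\|g_b\|^2$. Replace $a_b$ by the projection of $a_b+r_{t,b}'(a_b)/(3R^2\sqrt N)$ onto $[0,1]$.
5. After each epoch, choose one of its steps $t$ uniformly and run Algorithm 2 on $(x_t,d_t)$. Replace $\ell_b$ by $\min\{\kappa,\max\{\ell_b,\hat\ell_b\}\}$.
6. Finally, choose $t$ uniformly from $\{1,\dots,N\}$. If no block of the first sweep at step $t$ had norm above $R$, return $x_t$. Otherwise, restart at $x_1$, take $N$ steps $x\leftarrow x-(\text{sweep at }x)/\kappa$, and return one of these $N$ query points uniformly.

**Curvature Audit:** Fix a point $x$ and a step $d$. For a set $S$ of blocks, let $d_S$ agree with $d$ on $S$ and vanish elsewhere. We identify $d_b$ with $d_{\{b\}}$.

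The audit keeps a partition of the blocks into groups, and orders the blocks so that each group is consecutive. Let $P_b$ be the set of blocks before $b$ in its group, and let $d_{<b}$ be the restriction of $d$ to all blocks before $b$. For $b'$ in an earlier group than $b$, put $y=x+d_{P_b}+d_{<b'}$ and

$$
Q_{bb'}=F(y+d_b+d_{b'})-F(y+d_b)-F(y+d_{b'})+F(y).
$$

Also put $c_b=F(x+d_{P_b}+d_b)-F(x+d_{P_b})-\langle\nabla_bF(x),d_b\rangle$. Then

$$
\begin{aligned}
\lambda_bQ_{bb'}&=\int_0^1\langle G_b(y+d_{b'}+zd_b)-G_b(y+zd_b),d_b\rangle\,dz,\\
\lambda_bc_b&=\int_0^1\langle G_b(x+d_{P_b}+zd_b)-G_b(x),d_b\rangle\,dz.
\end{aligned}\tag{2}
$$

Exchanging $b$ and $b'$ in the first integral, with the same $y$, gives $\lambda_{b'}Q_{bb'}$. This is the four-cycle identity of potential games [16]. A *measurement* of such an integral averages $B$ independent estimates, each using a uniform $z$ and two sweeps.

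**Algorithm 2: Curvature Audit**

1. Put each block in its own group.
2. For every pair $b,b'$ as above, measure $\lambda_bQ_{bb'}$ and $\lambda_{b'}Q_{bb'}$. Call the results $\hat Q$ and $\hat Q'$.
3. If some pair has $|\hat Q|>h$, choose one such pair. Join it by an edge carrying the estimate $\hat Q/\hat Q'$ of $\lambda_b/\lambda_{b'}$, merge the two groups, and return to Step 2.
4. Otherwise, obtain a measurement $\hat c_b$ of each $\lambda_bc_b$. The edges form a spanning tree of each group. Multiply the edge estimates, or their reciprocals, along tree paths to obtain estimates $\rho_{bb'}$ of $\lambda_b/\lambda_{b'}$, with $\rho_{bb}=1$.
5. For each block $b$, with group $S$, return
$$\hat\ell_b=\Big(\sum_{b'\in S}\rho_{bb'}\hat c_{b'}-\kappa h\Big)_+\Big/\|d_S\|^2.$$

A quotient with zero denominator is read as $0$. An audit makes at most $2m^3$ measurements, so all audits together use at most $N_0$ sweeps. If $N\ge N_0$, SC-FL therefore finishes within $4N(\tau+1)\le T$ cycles.

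## IV. Convergence Analysis

We return to the original units. Our assumptions are Assumptions 1 and 3 of [1], with unbiasedness understood conditionally on the past, as in the proof given there. The bounded-gradient assumption of [1] is dropped.

**Assumption 1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, and $F(\theta_0)-\inf F\le\Delta$, where $L,\Delta>0$.

**Assumption 2 (Gradient Error).** Each query uses a fresh independent sample. Before rescaling, an expert reply has mean $\gamma_c\nabla_cF$ and variance at most $\gamma^2\sigma_E^2$. A gate reply has mean $\nabla_0F$ and variance at most $\sigma_U^2$.

Define the effective variance, its largest possible value, and the target rate by

$$
V=\frac{\sigma_U^2}{C}+\frac{\sigma_E^2}{JC}\sum_{c=1}^C\frac{\gamma^2}{\gamma_c^2},\qquad
\bar V=\frac{\sigma_U^2}{C}+\frac{\kappa^2\sigma_E^2}{J},
$$

$$
\Psi_T=\frac{L\Delta}{T}+\min\Big\{L\Delta,\sqrt{\frac{L\Delta V}{T}}\Big\}.
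$$

The quantity $\bar V$ is known, while $V\in[\bar V/\kappa^2,\bar V]$ is not. In the parameter choices below, a positive number divided by zero is $+\infty$.

**Theorem 1 (Convergence of EMS-FL).** *Let $U=C\bar V+\kappa^2\sigma_E^2$. Under Assumptions 1 and 2, EMS-FL with*

$$
s=\min\Big\{\frac1{12\kappa L\sqrt C},\ \sqrt{\frac{\Delta}{L\bar VT}},\ \Big(\frac{\Delta}{\kappa L^2UT}\Big)^{1/3}\Big\}
$$

*satisfies, for every $T\ge1$,*

$$
\frac1T\sum_{n=0}^{T-1}\mathbb E\|\nabla F(\theta_{nC})\|^2\le18\sqrt{\frac{L\Delta\bar V}{T}}+41(\kappa U)^{1/3}\Big(\frac{L\Delta}{T}\Big)^{2/3}+\frac{108\kappa\sqrt C\,L\Delta}{T}.
$$

*Proof.* See Appendix A. ∎

The statement in [1] bounds the step-sizes only from above, although (1) cannot hold for arbitrarily small steps. Its proof also replaces each $\gamma_c$ by $\gamma$. We therefore compare with the right side of (1) at $\kappa=1$. By the arithmetic-geometric mean inequality, that side is at least

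$$2\sqrt5\,C\sqrt{L\Delta(\sigma_E^2+\sigma_U^2/C)/T}.$$

The leading term of Theorem 1 gains a factor of order $C\sqrt J$ on the expert noise and $C$ on the gate noise. The next result shows that it cannot be improved further.

**Theorem 2 (Minimax Rate).** *Fix $T\ge1$ and any ratios $\gamma_1,\dots,\gamma_C$, and allow algorithms to know them. Then*

$$
2^{-16}\,\Psi_T\le\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla F(\hat\theta)\|^2\le6\,\Psi_T,
$$

*where the instances satisfy Assumptions 1 and 2 and have arbitrary finite dimension. The lower bound still holds if $\|\nabla F\|^2\le L\Delta$ is required everywhere.*

*Proof.* See Appendix B. ∎

Thus the bounded-gradient assumption cannot improve the rate when $G_E,G_U\ge\sqrt{L\Delta}$. The upper bound in Theorem 2 is ordinary minibatch SGD after each reply has been divided by its ratio. Our main result removes the need for this knowledge.

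**Theorem 3 (Convergence of SC-FL).** *Suppose that Assumptions 1 and 2 hold and that*

$$
T\ge\max\Big\{8N_0,\ \frac{16N_0^2\bar V}{\kappa^2L\Delta}\Big\}. \tag{3}
$$

*Run SC-FL with $N=\big\lfloor\min\{T/8,\ (\kappa/4)\sqrt{L\Delta T/\bar V}\}\big\rfloor$. Then, for every ratio vector in $[\gamma/\kappa,\gamma]^C$,*

$$
\mathbb E\|\nabla F(\hat\theta)\|^2\le5000\Big(\frac{L\Delta}{T}+\sqrt{\frac{L\Delta V}{T}}\Big)=5000\,\Psi_T .
$$

*Proof.* See Appendix C. ∎

SC-FL uses neither the ratios nor $V$, and it never evaluates the loss. Its guarantee is nevertheless within a universal constant of the best guarantee available with known ratios. In particular, without noise its error is $O(L\Delta/T)$, with no factor of $\kappa$ or $C$.

**Remark 1 (Identifiability).** Theorem 3 cannot be obtained by first estimating the ratios. If $F=\sum_bF_b(\theta_b)$, the replies reveal only the gradients of the products $\lambda_bF_b$. The audits certify lower bounds on the $\lambda_b$, and the learned multipliers make the remaining uncertainty harmless.

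**Remark 2 (Size of the Threshold).** The polynomial in (3) has high degree and has not been optimized. Theorem 3 shows that unknown ratios carry no asymptotic cost, but it gives no guarantee at practical horizons. Theorems 1 and 2 have no threshold.

## V. Comparison with Fixed Step-Sizes

We compare the two methods analytically and report no simulations. The following result allows EMS-FL a separate step-size for each cluster, chosen without knowledge of the ratios.

**Theorem 4 (Limit of Fixed Step-Sizes).** *Let $\kappa=\sqrt C$, $\sigma_U=0$ and $T\ge8$. For any constant positive step-sizes, there are ratios and an instance satisfying Assumptions 1 and 2 on which EMS-FL has*

$$
\frac1T\sum_{n=0}^{T-1}\mathbb E\|\nabla F(\theta_{nC})\|^2\ge\min\Big\{\frac{L\Delta}{16},\ \frac{C^{1/4}}8\sqrt{\frac{L\Delta V}{T}}\Big\}.
$$

*Proof.* See Appendix D. ∎

For $\sigma_E>0$ and large $T$, this exceeds the bound of Theorem 3 by a factor of order $C^{1/4}$. No sharper analysis of EMS-FL with such step-sizes can therefore replace calibration.

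## VI. Conclusion

We determined the minimax stationarity rate for training split experts under one satellite. EMS-FL attains its leading term for equal relevance ratios. SC-FL attains the full rate for unknown and unequal ratios, after a polynomial number of cycles. Whether that threshold can be removed remains open.

## VII. Appendix

### A. Proof of Theorem 1

We use a drift argument of the kind developed for local SGD [17]. Let $u^n$ be the gate at the start of cycle $n$, and let $e_c^n$ be group $c$ after its aggregation in that cycle. Put $e^{-1}=e^0$ and $x^n=(u^n,e^n)$, so that $\theta_{nC}=(u^n,e^{n-1})$.

Assign to cycle $n$ its gate queries and the $JC$ expert queries that follow each of its downloads. List all queries by cycle, then by cluster, then by time. Each query point depends only on earlier samples in this list, so the errors are martingale differences. Write $\operatorname{avg}_y$ for the average over the query points of block $b$ in cycle $n$. Then

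$$
x_b^{n+1}-x_b^n=-s\lambda_b\operatorname{avg}_y\nabla_bF(y)+\zeta_b^n,\qquad \mathbb E[\zeta^n\mid x^n]=0,\qquad \mathbb E\|\zeta^n\|^2\le s^2\bar V .
$$

Set $W_{-1}=0$ and define

$$
\begin{aligned}
A_n&=\mathbb E\sum_b\lambda_b\|\nabla_bF(x^n)\|^2,\\
D_n&=\mathbb E\sum_b\lambda_b\operatorname{avg}_y\|\nabla_bF(y)-\nabla_bF(x^n)\|^2,\\
W_n&=\mathbb E\sum_b\lambda_b^2\operatorname{avg}_y\|\nabla_bF(y)\|^2\le2\kappa(A_n+D_n).
\end{aligned}
$$

These quantities are finite by smoothness and induction. Smoothness and Young's inequality give

$$
\mathbb E[F(x^{n+1})-F(x^n)]\le-\tfrac s2A_n+\tfrac s2D_n+Ls^2(W_n+\bar V). \tag{4}
$$

A query point differs from $x^n$ by at most three orthogonal displacements.

- The gate displacement has second moment at most $2s^2(W_n+\bar V)$.
- The outdated experts contribute at most $\mathbb E\|e^n-e^{n-1}\|^2\le2s^2(W_{n-1}+\bar V)$.
- The device's own displacement, averaged over queries and summed over clusters, contributes at most $2s^2(W_n+\kappa^2\sigma_E^2)$.

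Consequently,

$$
D_n\le2\kappa L^2s^2\big[(C+1)(W_n+W_{n-1}+2\bar V)+W_n+\kappa^2\sigma_E^2\big].
$$

Let $A,D,W$ be the averages over $0\le n<T$, and put $Z=\kappa L^2s^2U$. Since $C\ge2$ and $\kappa Ls\sqrt C\le1/12$,

$$D\le7C\kappa L^2s^2W+6Z\le(A+D)/10+6Z.$$

Hence $D\le A/9+7Z$. Also $\kappa Ls\le1/16$, so summing (4) gives

$$
\frac A2\le\frac{\Delta}{sT}+\frac D2+\frac{A+D}8+Ls\bar V .
$$

It follows that $A\le4\Delta/(sT)+4Ls\bar V+15Z$. Comparing $\theta_{nC}$ with $x^n$, we obtain

$$
\frac1T\sum_n\mathbb E\|\nabla F(\theta_{nC})\|^2\le2A+4L^2s^2(W+\bar V)\le\frac{9\Delta}{sT}+9Ls\bar V+32Z.
$$

Substituting the stated $s$ proves the theorem. ∎

### B. Proof of Theorem 2

*Upper bound.* Make sweeps with $\tau=1$ and divide block $b$ by $\lambda_b$. This gives $n=\lfloor T/2\rfloor$ unbiased gradients of variance at most $V$. SGD with step $\eta\le1/L$ has average expected squared gradient at most $2\Delta/(\eta n)+L\eta V$ [2]. For $T\ge2$, optimizing $\eta$ gives at most $6L\Delta/T+5\sqrt{L\Delta V/T}$. Returning $\theta_0$ gives at most $2L\Delta$, which covers the remaining cases.

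For the lower bound, we adapt the chains of [3], the Bernoulli masking of [4] and the alternating split of [18].

*A hard function.* Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define

$$
\psi(r)=1-\chi(4r-1),\quad q(r)=\int_r^\infty\!\min\{4t,1,(4-t)_+\}\,dt,\quad \phi(r)=\int_0^r\!\min\{(t-1)_+,1\}\,dt .
$$

Take unit vectors $w_1,\dots,w_K\in\mathbb R^D$, called *keys*. For $z=(z_1,\dots,z_K)$, put $r_0=0$, $r_i=\|z_i-w_i\|$ and

$$f(z)=\sum_{i=1}^K\big[\phi(\|z_i\|)-\psi(r_{i-1})q(r_i)\big].$$

A radial function with profile $g$ has Hessian eigenvalues $g''(r)$ and $g'(r)/r$ almost everywhere. Thus the radial functions with profiles $\psi,q,\phi$ have gradient norms at most $6,1,1$ and smoothness constants at most $96,4,1$. Since $0\le\psi\le1$ and $0\le q\le4$, each product in $f$ is $400$-smooth. Products of the same parity involve disjoint variables. Therefore $f$ is $2^{10}$-smooth, $f(0)-\inf f\le4K$ and $\|\nabla f\|^2\le26^2K$.

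With the convention $q(r_{K+1})=0$,

$$
\nabla_{z_i}f=-\big[\psi(r_{i-1})q'(r_i)+\psi'(r_i)q(r_{i+1})\big]\frac{z_i-w_i}{r_i}+\phi'(\|z_i\|)\frac{z_i}{\|z_i\|}. \tag{5}
$$

Suppose that $r_K>1/4$, and take the first $i$ with $r_i>1/4$. The two terms of (5) have nonnegative inner product, because the second vanishes unless $\|z_i\|>1$. The first has norm at least $1$ if $r_i\le3$, and the second has norm $1$ otherwise. Hence $\|\nabla f(z)\|\ge1$.

To define the oracle, let $\iota=\max\{i\le K:r_{i-1}<1/2\}$. Multiply the term $\psi(r_{\iota-1})q'(r_\iota)$ in (5) by $\xi/p$, where $\xi\sim\mathrm{Bernoulli}(p)$. This oracle is unbiased and has variance at most $1/p-1$.

For $\varsigma>0$, let $f_\varsigma(z)=(2^{10}\varsigma^2/L)f(Lz/(2^{10}\varsigma))$. It is $L$-smooth and has gap at most $2^{12}K\varsigma^2/L$. Its gradients and oracle replies are those of $f$ multiplied by $\varsigma$. We take $\theta_0=0$, and the replies to cluster $c$ are further multiplied by $\gamma_c$.

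*Keys cannot be guessed.* Draw all keys independently and uniformly from the unit sphere. Call the queries and the output *nodes*, and let $n$ be their number. A query *precedes* a node if the schedule lets its reply reach that node. This relation is deterministic and transitive.

A node *hits* key $i$ if $r_i<1/2$ at its point. A query *opens* key $i$ if $z_i$ lies in the queried block and the coefficient of $z_i-w_i$ in the reply is nonzero. The radii and $\xi$ determine which keys are opened. Together with the query point and the opened keys, they also determine the reply.

Let $\mathcal G$ be the event that every key hit by a node was opened by a preceding query. Fix a node and a key $w$, and condition on all other randomness. Simulate the node's predecessors in order, stopping if one of them opens $w$. Each simulated query needs only one inner product with $w$, namely the one that gives its radius. Finally, measure the inner product for the node itself.

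By Gram–Schmidt and rotational invariance, the projection of $w$ onto the span of at most $n$ adaptively measured directions has expected squared norm at most $n/D$. If the node hits $w$ without a preceding opening, the simulation is exact and this squared norm exceeds $3/4$. That has probability at most $4n/(3D)$. A union bound gives $\Pr(\mathcal G)\ge3/4$ for large $D$.

*The term $L\Delta/T$.* Take $F=f_\varsigma$ with $K=2T+2$, $p=1$ and $\varsigma^2=2^{-14}L\Delta/T$. Its gap is at most $\Delta$. Give the odd $z_i$ to cluster 1 and the even $z_i$ to cluster 2.

On $\mathcal G$, an opening of key $i\ge2$ with no preceding opening of that key must hit key $i-1$. If the output hits key $K$, there is therefore a sequence of $K$ queries, each preceding the next, that alternates between the two clusters. Between consecutive queries, a new contact of the receiving cluster must begin. The two clusters have only $2T<K-1$ contacts, so this is impossible. Hence $\mathbb E\|\nabla F(\hat\theta)\|^2\ge2^{-15}L\Delta/T$.

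*The noise term.* Assume $V>0$. Block $b$ receives at most $n_b$ queries, where $n_0=CT$ and $n_c=JCT$. Put $\sigma_0=\sigma_U$, $\sigma_c=\gamma\sigma_E/\gamma_c$ and $v_b=\sigma_b^2/n_b$. Then $v:=\sum_bv_b=V/T$. Let $E=\min\{2^{-13}L\Delta,\ 2^{-8}\sqrt{L\Delta v}\}$.

Let $F$ be a sum of independent chains, one in each block with $v_b>0$, with parameters

$$\varsigma_b^2=Ev_b/v,\qquad p_b=\min\{1,\varsigma_b^2/\sigma_b^2\},\qquad K_b=\lfloor4n_bp_b\rfloor+1.$$

The variance constraints hold. Since $K_b\le4E/v+1$, the gap is at most $2^{12}E(4E/v+1)/L\le\Delta$.

On $\mathcal G$, the largest opened index in a block grows by at most one per query, and only when $\xi=1$. By Markov's inequality, block $b$ has $K_b$ or more such successes with probability at most $1/4$. Thus $\|\nabla_bF(\hat\theta)\|\ge\varsigma_b$ with probability at least $1/2$. Summing over blocks gives $\mathbb E\|\nabla F(\hat\theta)\|^2\ge E/2$.

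The larger of the two lower bounds is at least $2^{-16}\Psi_T$. Both are averages over the keys, so each holds for some fixed keys. In both constructions, $\|\nabla F\|^2\le26^2\cdot2^{-12}L\Delta\le L\Delta$. ∎

### C. Proof of Theorem 3

Condition (3) gives $N\ge N_0$. We work in the units of Section III-B, where $L=1$ and $\Delta=N$. A sweep has block variances at most $\nu_0^2=\sigma_U^2/(C\tau\varepsilon^2)$ and $\nu_c^2=\kappa^2\sigma_E^2/(JC\tau\varepsilon^2)$. Since $\tau\ge T/(16N)$, the choice of $N$ gives

$$
\sum_b\nu_b^2\le\kappa^2,\qquad v:=\sum_b\frac{\nu_b^2}{\lambda_b^2}\le\frac{16NV}{T\varepsilon^2}. \tag{6}
$$

Every step of the main loop satisfies $\|d_{t,b}\|\le R$. Write $\mathcal R(x,d)=F(x+d)-F(x)-\langle\nabla F(x),d\rangle$, so that $\mathcal R(x,d)\le\|d\|^2/2$.

*Step 1: Accuracy of the measurements.* The first integrand in (2) is bounded by $\kappa R^2$, and the second is $\kappa R^2$-Lipschitz in $z$. A single estimate therefore has variance at most $\kappa^2R^4+2\kappa^2R^2\le2\kappa^2R^4$.

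Let $\mathcal A$ be the event that all measurements have error at most $\omega$. There are at most $I$ measurements. Chebyshev's inequality, applied conditionally to each, gives

$$\Pr(\mathcal A^c)\le\frac{2\kappa^2R^4I}{B\omega^2}\le\frac1{16mR^2}. \tag{7}$$

*Step 2: What an audit certifies.* We claim that on $\mathcal A$ every audit satisfies

$$
\hat\ell_b\le\lambda_b\quad\text{for all }b,\qquad \mathcal R(x,d)\le\sum_b\frac{\hat\ell_b}{\lambda_b}\|d_b\|^2+\frac18. \tag{8}
$$

At a merge, $|Q_{bb'}|\ge(h-\omega)/\kappa\ge h/(2\kappa)$. Both measurements then have relative error at most $\varrho=2\kappa\omega/h$, and $4m\varrho\le1/2$. Each $\rho_{bb'}$ involves at most $2m$ measurements, so its logarithm has error at most $4m\varrho$. Its relative error is thus at most $8m\varrho\le1$.

For a final group $S$, telescoping gives $\sum_{b'\in S}c_{b'}=\mathcal R(x,d_S)$. Smoothness gives $|c_{b'}|\le mR^2$. Hence, for each $b\in S$,

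$$
\Big|\frac1{\lambda_b}\sum_{b'\in S}\rho_{bb'}\hat c_{b'}-\mathcal R(x,d_S)\Big|\le m\,(8m^2\varrho R^2+2\omega)\le\frac{18m^3\kappa R^2\omega}{h}=h .
$$

If $d_S\ne0$, the definition of $\hat\ell_b$ and the bounds $1\le\lambda_b\le\kappa$ now yield

$$
\mathcal R(x,d_S)-2\kappa h\le\frac{\hat\ell_b}{\lambda_b}\|d_S\|^2\le\mathcal R(x,d_S)_+\le\frac12\|d_S\|^2 .
$$

This proves the first part of (8). Averaging the left inequality with weights $\|d_b\|^2/\|d_S\|^2$ gives

$$\mathcal R(x,d_S)\le\sum_{b\in S}\frac{\hat\ell_b}{\lambda_b}\|d_b\|^2+2\kappa h.$$

Both conclusions are trivial when $d_S=0$.

It remains to combine the groups. Telescoping over the blocks $b'$ in groups earlier than that of $b$ gives

$$
F(x+d_{<b}+d_b)-F(x+d_{<b})=F(x+d_{P_b}+d_b)-F(x+d_{P_b})+\sum_{b'}Q_{bb'} .
$$

Summing over $b$ shows that $\mathcal R(x,d)=\sum_S\mathcal R(x,d_S)+\sum Q_{bb'}$. The last sum has at most $m^2/2$ terms. Each is at most $2h$ in absolute value, because no further merge occurred. Since $2m\kappa h+m^2h\le1/8$, claim (8) follows.

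*Step 3: A few audits control all steps.* Let $a_{t,b}$ and $\ell_{t,b}$ be the values used at step $t$, and put

$$X_t=\mathcal R(x_t,d_t)-\sum_b\frac{\ell_{t,b}}{\lambda_b}\|d_{t,b}\|^2 .$$

Always $X_t\le mR^2$. Let $t^*$ be the audited step of an epoch, and let $\delta_b\ge0$ be the resulting increase of $\ell_b$. By (8),

$$X_{t^*}\le R^2\sum_b\delta_b+\tfrac18+mR^2\mathbf 1_{\mathcal A^c}.$$

Since $t^*$ is uniform and is chosen after the epoch, the expected sum of $X_t$ over the epoch equals its length times $\mathbb EX_{t^*}$. The total increase of each $\ell_b$ is at most $\kappa$. Using (7), we obtain

$$
\frac1N\sum_t\mathbb EX_t\le\frac{2m\kappa R^2}{M}+\frac18+\frac1{16}\le\frac5{16}. \tag{9}
$$

*Step 4: The effect of projection.* Condition on the history before step $t$. Write $G_b=G_b(x_t)$, and let $\bar G_b$ be its projection onto the ball of radius $R$. Put $\mu_b=\mathbb Eg_b$ and $\beta_b=\nu_b^2/(2R)$. By (6), $\sum_b\beta_b^2\le1/256$. We claim that

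$$
\langle G_b,\mu_b\rangle\ge\frac{\|\mu_b\|^2-\beta_b^2}2,\qquad \|\mu_b\|^2\ge\frac{\|\bar G_b\|^2}2-\beta_b^2,\qquad \mathbb E\|g_b\|^2\le\|\mu_b\|^2+\nu_b^2. \tag{10}
$$

The last inequality holds because projection is nonexpansive. For the first two, let $\xi$ be the error of the sweep in block $b$.

If $\|G_b\|\le R/2$, then $\|\mu_b-G_b\|\le\mathbb E(\|\xi\|-R/2)_+\le\beta_b$, which implies both inequalities.

Otherwise, $\|\mu_b-\bar G_b\|\le\nu_b\le\|\bar G_b\|/4$. Then $\langle\bar G_b,\mu_b\rangle\ge\|\mu_b\|^2/2$ and $\|\mu_b\|\ge\frac34\|\bar G_b\|$. Since $G_b$ equals $\bar G_b$ times a factor of at least $1$, both inequalities again follow.

The two sweeps are conditionally independent, so $\mathbb E\langle g_b,g_b'\rangle=\|\mu_b\|^2$. For any fixed $\alpha\in(0,1/4]$, (10) therefore gives

$$
\mathbb E\,r_{t,b}(\alpha)\ge\frac\alpha8\|\bar G_b\|^2-\alpha^2\nu_b^2-\beta_b^2. \tag{11}
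$$

*Step 5: Descent and regret.* By the definition of $X_t$,

$$
F(x_t)-F(x_{t+1})=\sum_b\frac{a_{t,b}\langle G_b,g_b\rangle-a_{t,b}^2\|g_b\|^2}{\lambda_b\ell_{t,b}}-X_t .
$$

Both $a_{t,b}$ and $\ell_{t,b}$ are determined before step $t$. Take expectations, sum over $t$ and divide by $N=\Delta$. By (9) and (10),

$$
\frac1N\,\mathbb E\sum_{b,t}\frac{r_{t,b}(a_{t,b})}{\lambda_b\ell_{t,b}}\le1+\frac5{16}+\frac1{512}. \tag{12}
$$

Projected online gradient ascent on $[0,1]$ with step $\eta$, applied to concave functions with derivatives bounded by $H$, has regret at most $1/(2\eta)+\eta jH^2/2$ after $j$ steps [19]. Here $H=3R^2$, so the regret on every prefix is at most $\Gamma=3R^2\sqrt N$. Comparing with both $0$ and $\alpha$ gives, for every realization and every $j\le N$,

$$\sum_{t\le j}r_{t,b}(a_{t,b})\ge\Big(\sum_{t\le j}r_{t,b}(\alpha)\Big)_+-\Gamma .$$

The weights $1/\ell_{t,b}$ are nonincreasing and start at $1$. Summation by parts yields

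$$
\sum_t\frac{r_{t,b}(a_{t,b})}{\lambda_b\ell_{t,b}}\ge\frac{\big(\sum_tr_{t,b}(\alpha)\big)_+}{\lambda_b\ell_{N,b}}-\Gamma\ge\frac1{\lambda_b^2}\sum_tr_{t,b}(\alpha)-\Gamma-NR^2\mathbf 1_{\mathcal A^c}. \tag{13}
$$

The second inequality uses $\ell_{N,b}\le\lambda_b$ on $\mathcal A$, and $r_{t,b}(\alpha)\le R^2$ on its complement. The positive part is what makes an underestimate of $\lambda_b$ harmless.

Put

$$Y=\frac1N\sum_t\mathbb E\sum_b\frac{\|\bar G_b(x_t)\|^2}{\lambda_b^2}.$$

Since $N\ge N_0\ge(24mR^2)^2$, we have $m\Gamma/N\le1/8$. Combining (7) with (11)–(13) gives $\alpha Y/8-\alpha^2v\le2$. The choice $\alpha=\min\{1/4,\sqrt{2/v}\}$, which is made only in the analysis, gives

$$Y\le64+23\sqrt v. \tag{14}$$

*Step 6: The output.* Call step $t$ *accepted* if no block of its first sweep has norm above $R$. Given $x_t$,

$$\mathbb E\big[\|G_b\|^2\mathbf 1_{\rm accepted}\big]\le4\|\bar G_b\|^2.$$

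This is immediate when $\|G_b\|\le2R$. Otherwise, acceptance forces $\|\xi\|\ge\|G_b\|/2$, so the left side is at most $4\nu_b^2\le4R^2$.

Considering separately the cases $\|G_b\|>R/2$ and $\|G_b\|\le R/2$, block $b$ causes rejection with probability at most $4(\|\bar G_b\|^2+\nu_b^2)/R^2$. The restart therefore has probability at most $4\kappa^2(Y+1)/R^2$.

By smoothness and (6), a restart step from $x$ changes $F$ in expectation by at most $-\|\nabla F(x)\|^2/(2\kappa)+1/2$. The restart uses fresh samples, so its output has conditional expected squared gradient at most $3\kappa$. Together with (14), this gives

$$
\mathbb E\|\nabla F(\hat\theta)\|^2\le4Y+\frac{12\kappa^3}{R^2}(Y+1)\le269+97\sqrt v .
$$

To return to the original units, multiply by $\varepsilon^2=L\Delta/N$. By (6), $\varepsilon^2\sqrt v\le4\sqrt{L\Delta V/T}$. The definition of $N$ and the bound $\bar V\le\kappa^2V$ give $\varepsilon^2\le16L\Delta/T+8\sqrt{L\Delta V/T}$. These estimates prove the bound with constant $5000$. Finally, (3) and $N_0\ge\kappa$ imply $V/T\le L\Delta$, so the bound equals $5000\,\Psi_T$. ∎

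### D. Proof of Theorem 4

Let $\eta_c$ be the step-size applied to the rescaled replies of cluster $c$. Suppose that the smallest one, $\eta$, belongs to cluster $c^*$. Set $\lambda_{c^*}=1$ and $\lambda_c=\kappa$ for the other clusters. Then $V\le2\kappa^2\sigma_E^2/(JC)$.

Take scalar experts and

$$F=\frac\mu2e_{c^*}^2+\frac L2\sum_{c\ne c^*}e_c^2,\qquad \mu=\min\Big\{L,\frac1{2\eta CT}\Big\}.$$

Start from $e_{c^*}^2=2\Delta/\mu$, with all other experts at zero. Cluster $c^*$ receives exact gradients. The other rescaled replies have independent symmetric errors $\pm\kappa\sigma_E$.

Since $(1-\eta\mu)^{CT}\ge1/2$, block $c^*$ always contributes at least $\mu\Delta/2$ to the squared gradient. If $\eta CT\le4/L$, this is at least $L\Delta/16$ and the claim follows. Otherwise it equals $\Delta/(4\eta CT)$.

In the latter case, at least half of the models $\theta_{nC}$ contain experts that have taken $k\ge CT/4$ steps. Fix $c\ne c^*$ and put $y=\eta_c\kappa L$, so that $k\ge1/y$. The device average follows a linear recursion, which gives

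$$
\mathbb E(Le_c)^2=\frac{L^2\eta_c^2\kappa^2\sigma_E^2}{J}\sum_{i=0}^{k-1}(1-y)^{2i}\ge\frac{L\eta\kappa\sigma_E^2}{8J}.
$$

Here we used that every term with $i\le1/(4y)$ is at least $1/2$. The average squared gradient is therefore at least

$$
\frac{\Delta}{4\eta CT}+\frac{(C-1)L\eta\kappa\sigma_E^2}{16J}\ge\frac14\sqrt{\frac{L\Delta}{T}\cdot\frac{C-1}{\kappa}\cdot\frac{\kappa^2\sigma_E^2}{JC}}\ge\frac{C^{1/4}}8\sqrt{\frac{L\Delta V}{T}} .
$$

This proves the theorem. ∎

## References

[1] A. Xu, Z. Zhang, Z. Liu, and S. Cui, "EMS-FL: Federated tuning of mixture-of-experts in satellite-terrestrial networks via expert-driven model splitting," arXiv:2602.19485, 2026.

[2] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, 2013.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

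[4] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[5] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Proc. COLT*, 2021.

[6] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," in *Proc. NeurIPS*, 2022.

[7] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[8] H. Chen, K. Wei, and L. Luo, "Decentralized non-convex stochastic optimization with heterogeneous variance," arXiv:2602.11789, 2026.

[9] X. Cai, C. Song, S. J. Wright, and J. Diakonikolas, "Cyclic block coordinate descent with variance reduction for composite nonconvex optimization," in *Proc. ICML*, 2023.

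[10] A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova, and S. U. Stich, "Decoupled SGDA for games with intermittent strategy communication," in *Proc. ICML*, 2025.

[11] Y. Demidovich, G. Malinovsky, I. Sokolov, and P. Richtárik, "A guide through the zoo of biased SGD," in *Proc. NeurIPS*, 2023.

[12] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

[13] R. Jiang, D. Maladkar, and A. Mokhtari, "Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization," in *Proc. COLT*, 2025.

[14] Z. Zhuang, A. Cutkosky, and F. Orabona, "Surrogate losses for online learning of stepsizes in stochastic non-convex optimization," in *Proc. ICML*, 2019.

[15] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," in *Proc. NeurIPS*, 2023.

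[16] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, no. 1, 1996.

[17] S. U. Stich, "Local SGD converges fast and communicates little," in *Proc. ICLR*, 2019.

[18] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.
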